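# Unboundedness and Convergence of Gradient Method for Training Deep Neural Networks with Inner-Penalty and Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*— The inner-penalty, the sum of the squared inputs of the hidden units, was proposed to keep weights bounded and to improve generalization. We determine what it does when all layers of a deep network are trained. In every pi-sigma or ReLU network whose gradient flow does better than the zero network, all layers but the first diverge. Counted from the output, they grow at least like $t^{1/4},t^{1/8},t^{1/16},\dots$. These rates are exact for deep linear networks, and for deep tanh networks on linearly independent inputs, started from sufficiently unbalanced weights. Such a network nevertheless converges, to a linear map that exactly minimizes the unpenalized error. For almost all labels the limit has minimum nuclear norm, at every depth and for every penalty coefficient. Exact low-rank recovery and exact neural collapse follow. The convergence results hold for gradient flow and for the online gradient method with momentum, in any order of the examples.**

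***Index Terms*— Convergence, deep neural network, inner-penalty, momentum, nuclear norm, unboundedness**

## I. INTRODUCTION

Weight decay penalizes the weights of a network. The inner-penalty [2] penalizes the inner products of the weights with the signals they receive, and similar terms are used in deep learning as activation regularization [3]. Mohamed, Xiong, Li, Habtamu and Adam [1] study it for the pi-sigma network of Shin and Ghosh [4], with two aims: to control the weights and to improve generalization. They train only the first layer, which the penalty bounds on the span of the inputs. This leaves open what happens when later layers are trained, and which solution the penalty selects.

We show that the first aim then fails, and that its failure achieves the second. Each layer grows in order to shrink the signals beneath it, at the square root of the rate of the layer above. The penalty therefore fades, although its coefficient is fixed. It fades so slowly that it still determines the limit. For deep linear and tanh networks this limit solves a convex problem, nuclear norm minimization, which does not depend on the depth, the activation function, the penalty coefficient or the initial weights.

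That a penalty on activities can be evaded by rescaling is an old observation in sparse coding [5]. The work closest to our convergence theorem concerns implicit regularization. Gunasekar et al. [6] conjectured that unpenalized matrix factorization finds the minimum nuclear norm solution as the initial weights tend to zero. This holds for commuting measurements [6,7], and recovery holds under restricted isometry [8], but the conjecture is false in general [9,10]. Fixed weight decay biases the fit, and at depth $D\ge3$ it induces the nonconvex Schatten $2/D$ quasi-norm [11]. Time-dependent penalties are treated in [12] for commuting parametrizations. Our theorem needs no commutativity, isometry condition, small initialization or penalty schedule, and it covers nonlinear networks.

The theorem also yields neural collapse [13]. This has been proved when the features are free variables [14], and approximately for wide networks with weight decay [15]. Here it is exact, for a nonlinear network trained end to end.

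Several tools are borrowed. The imbalance between adjacent layers is conserved in the absence of a penalty [16,17], and it is used to prove convergence in [18]. The log-determinant estimate comes from least squares theory [19]. Łojasiewicz's inequality [20] has been used before to obtain directional convergence of diverging weights [21]. Deducing dual feasibility from growth rates is in the spirit of [6].

Section II describes the network and the algorithm. Section III states the theorems, Section IV proves them, and Section V says what remains open.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The symbol $\asymp$ means equality up to positive constant factors.

## II. GRADIENT ALGORITHM WITH INNER-PENALTY AND MOMENTUM FOR DEEP NETWORKS

Let the columns of $X\in\mathbb R^{p\times q}$ be the training inputs. A network of depth $D\ge2$ with weights $W=(W_1,\dots,W_D)$ computes

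$$H_0=X,\qquad Z_l=W_lH_{l-1},\qquad H_l=\sigma(Z_l),$$

and its output is $Z_D\in\mathbb R^{m\times q}$. Its output on an arbitrary input $x$ is denoted by $f_W(x)$. Except in Theorem 1, $\sigma$ acts entrywise and all hidden layers have the same width $h\ge m$. For $\lambda>0$, the error function with inner-penalty is

$$E(W)=L(Z_D)+\frac\lambda2\sum_{l=1}^{D-1}\|Z_l\|^2,\qquad L(Z)=\frac12\sum_{j=1}^J(\langle A_j,Z\rangle-y_j)^2-L_0. \tag{1}$$

The constant $L_0$ makes $\min L=0$, and the matrices $A_j$ are arbitrary. If they pick out all entries of $Z$, we have ordinary supervised training. If they pick out some entries, we have missing labels, or matrix completion.

Put $\mathcal R=\operatorname{span}\{A_j\}$, and let $\mathcal F=Z^\circ+\mathcal R^\perp$ be the set of minimizers of $L$. Then

$$\nabla L\in\mathcal R,\qquad L\asymp\|\nabla L\|^2\asymp\operatorname{dist}(Z,\mathcal F)^2,\qquad \langle\nabla L,Z-Z^\circ\rangle=2L. \tag{2}$$

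The gradient with respect to $W_l$ is $\nabla_lE=B_lH_{l-1}^T$, where

$$B_D=\nabla L(Z_D),\qquad F_l=W_{l+1}^TB_{l+1},\qquad B_l=\sigma'(Z_l)\odot F_l+\lambda Z_l\quad(l<D), \tag{3}$$

and $\odot$ is the entrywise product.

We consider two training methods. The first is the gradient flow $\dot W=-\nabla E(W)$. For the second, write $E=\sum_jE_j-L_0$. Here $E_j$ consists of the $j$-th squared error and a fixed share of the penalty of each input. In the $n$-th cycle, choose any permutation $\pi_n$ of the examples and set, for $1\le j\le J$,

$$W^{nJ+j}=W^{nJ+j-1}-\eta_n\nabla E_{\pi_n(j)}(W^{nJ+j-1})+\mu^{n,j},\qquad \|\mu^{n,j}\|\le\eta_n^2\|\nabla E_{\pi_n(j)}(W^{nJ})\|. \tag{4}$$

The adaptive momentum of [1] satisfies this bound. Let $t_n=\eta_0+\dots+\eta_{n-1}$. For algorithm (4), $W(t)$ denotes the piecewise linear curve with $W(t_n)=W^{nJ}$.

Finally, define the imbalance matrices

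$$M_l=W_{l+1}^TW_{l+1}-W_lW_l^T,\qquad 1\le l<D,$$

and the exponents $a_l=2^{l-D-2}$. Thus $a_D=1/4$, $a_{D-1}=1/8$, and so on.

## III. MAIN RESULTS

Theorems 2 and 3 rest on four conditions.

**(A1)** $X$ is square and invertible, and $0\notin\mathcal F$.

**(A2)** $\sigma\in C^2(\mathbb R)$ has bounded first and second derivatives, $\sigma(0)=0$, $\sigma'>0$, and $|\sigma'(z)-1|\le\kappa z^2$ for some $\kappa\ge0$.

**(A3)** At the initial weights $W^0$ we have $E<E_0$, $M_l\succ\gamma_0I$ for $l\le D-2$, and $M_{D-1}$ has $m$ eigenvalues greater than $\gamma_0$.

**(A4)** If algorithm (4) is used, then $\sum\eta_n=\infty$ and $0<\eta_n\le\varepsilon(1+t_n)^{-4D}$.

Condition (A2) holds for $\tanh$, $\arctan$ and the identity. Condition (A3) is open. For any $\gamma_0$ and any $E_0>L(0)$, it is met by taking $W_1=0$ and multiplying arbitrary full-rank matrices $W_2,\dots,W_D$ by sufficiently fast increasing factors. The rule $1/\eta_{n+1}=1/\eta_n+\beta$ of [1] gives $\eta_n\le\eta_0e^{-\beta(t_n-\eta_0)}$, so it satisfies (A4) for every $\beta>0$ once $\eta_0$ is small. Nothing is assumed about the trajectory.

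The first theorem needs none of these conditions. A *pi-sigma layer of order $N$* is a layer in which each output is a product of $N$ summing units.

**Theorem 1.** Let $X$ have rank $p$, and let $L\ge0$ be any $C^1$ function. Let each hidden layer, of any width, be a pi-sigma, linear, ReLU or leaky ReLU layer. If a gradient flow trajectory satisfies $E<L(0)$ at some time, then there is $c>0$ such that, for all large $t$,

$$\|W_l(t)\|\ge c\,t^{a_l},\qquad 2\le l\le D.$$

The network of [1] is the case $D=2$ with $W_2$ frozen at $1$. Releasing this single weight already destroys boundedness.

**Theorem 2.** Assume (A1) and (A2), and fix $\lambda>0$ and $E_0>0$. There is $\gamma_0\ge0$, equal to $0$ when $\sigma$ is the identity, with the following property. For each $W^0$ satisfying (A3) there is $\varepsilon>0$ such that, for the gradient flow and for algorithm (4) under (A4), as $t\to\infty$,

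$$\|W_l(t)\|\asymp t^{a_l}\quad(2\le l\le D),\qquad \|W_1(t)\|=O(t^{-1/4}),\qquad E(W(t))=O(t^{-1/2}).$$

Call $Z\in\mathcal F$ *regular* if no nonzero $A\in\mathcal R$ satisfies both $AZ^T=0$ and $Z^TA=0$.

**Theorem 3.** In the setting of Theorem 2, the following hold.

(i) $Z_D(t)$ converges to some $Z_*\in\mathcal F$, and $f_{W(t)}(x)\to Z_*X^{-1}x$ uniformly on bounded sets.

(ii) The limits $u_*=\lim t^{-1/4}W_D$ and $v_*=\lim t^{1/4}H_{D-1}$ exist, and

$$u_*u_*^T=2\sqrt\lambda\,(Z_*Z_*^T)^{1/2},\qquad u_*^Tu_*=4\lambda\,v_*v_*^T,\qquad \sqrt t\,E\to\tfrac14\sqrt\lambda\,\|Z_*\|_*.$$

(iii) If $Z_*$ is regular, then

$$\|Z_*\|_*=\min_{Z\in\mathcal F}\|Z\|_*. \tag{5}$$

For all $y\in\mathbb R^J$ outside a null set that depends only on $A_1,\dots,A_J$, every point of $\mathcal F$ is regular, so (5) holds.

Two important kinds of special labels are also covered.

**Corollary.** In the same setting, the following hold.

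(a) *Exact recovery.* Fix $Z^\natural\ne0$ and let $y_j=\langle A_j,Z^\natural\rangle$. For almost all $(A_1,\dots,A_J)$, if $Z^\natural$ is the unique minimizer in (5), then $Z_*=Z^\natural$.

(b) *Neural collapse.* Suppose that all outputs are observed and the labels are one-hot, with $k$ inputs in each of the $m$ classes. Then $u_*u_*^T=2\sqrt{\lambda k}\,I$ and $v_*=u_*^TZ_*/(2\sqrt{\lambda k})$.

For independent standard Gaussian $A_j$, the uniqueness in (a) holds with high probability once $J\ge C(m+p)\operatorname{rank}Z^\natural$ [22]. Part (b) says that the rescaled features of each class merge into one vector. These vectors are orthogonal, of equal length, and proportional to the rows of the last layer.

**Remark.** For linear networks, any $X$ of rank $p$ is allowed. With $R=(XX^T)^{1/2}$, replacing $X$ by $R$ and $A_j$ by $A_jX^TR^{-1}$ changes neither $\nabla E$ nor the nuclear norm of the output. When $m=h=p$, the linear flow may also start from $W_l=\alpha I$ for any $\alpha\ne0$. Indeed, (10) below then gives $M_l(1)=2\lambda\int_0^1Z_lZ_l^T\succ0$, so (A3) holds at time $1$.

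## IV. PROOFS

The letters $c,C$ denote positive constants independent of time. We put

$$b=\Big(\sum_{l=1}^D\|B_l\|^2\Big)^{1/2},\qquad k_l(t)=1+\sum_{i\le l}\int_0^t\|Z_i\|^2.$$

The first lemma gives the lower bounds in both Theorem 1 and Theorem 2.

**Lemma 1.** Suppose that $\liminf_{t\to\infty}\|Z_D\|>0$ and that, for $1\le l<D$,

$$\|H_l\|\le C\|Z_l\|,\qquad ck_l-C\le\|W_{l+1}\|^2\le Ck_l. \tag{6}$$

Then $\|W_l\|\ge ct^{a_l}$ for $2\le l\le D$ and large $t$.

**Proof.** We have $\dot k_{l+1}=\dot k_l+\|W_{l+1}H_l\|^2\le Ck_l\dot k_l$, so $k_{l+1}\le Ck_l^2$. Since $k_D\ge ct$, downward induction gives $k_l\ge ct^{2^{l-D}}=ct^{2a_{l+1}}$. Now use (6). ∎

In Lemmas 2–8 we assume (A1)–(A3). For $0<\delta\le1$, a *$\delta$-trajectory* is a locally Lipschitz curve starting at $W^0$ such that, almost everywhere,

$$\dot W=-\nabla E(W)+\zeta,\qquad \|\zeta(t)\|\le\delta(1+t)^{-2}.$$

**Lemma 2.** On a $\delta$-trajectory, for $\tau\le t$,

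$$E(t)\le E(\tau)+(1+\tau)^{-3},\qquad \int_0^t\|\nabla E\|^2\le2E_0+1,\qquad \|W(t)\|\le\|W^0\|+\sqrt{(2E_0+1)t}. \tag{7}$$

The gradient flow is a $\delta$-trajectory on $[0,\infty)$. So is algorithm (4), under (A4) with $\varepsilon$ small enough.

**Proof.** Integrating the identity $2\dot E=\|\zeta\|^2-\|\dot W\|^2-\|\nabla E\|^2$ gives (7). In particular, the flow exists for all time.

For the algorithm, suppose the bound on $\zeta$ holds up to $t_n$. Then $\rho=2+\|W^{nJ}\|\le C(1+t_n)^{1/2}$. On the unit ball about $W^{nJ}$, the chain rule and (A2) give $\|\nabla E_j\|\le C\rho^{2D}$ and $\|\nabla^2E_j\|\le C\rho^{3D}$. For small $\varepsilon$, the iterates of cycle $n$ therefore stay within $C\eta_n\rho^{2D}\le1$ of $W^{nJ}$. Summing (4) over the cycle, we get on $[t_n,t_{n+1}]$

$$\|\zeta\|\le C\eta_n\rho^{5D}\le C\varepsilon(1+t_n)^{-3}\le\delta(1+t)^{-2}.$$

This completes the induction. ∎

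From now on we fix a $\delta$-trajectory. By (7), $\|Z_l\|^2\le2E/\lambda\le C$ for $l<D$. By (A1), $\|W_1\|\le C\sqrt E$ and $\|B_1\|\le C\|\nabla_1E\|$.

The next lemma shows that the imbalance increases, up to an error that will turn out to be integrable. Its constants depend on $W^0$ only through $E_0$.

**Lemma 3.** We have

$$E\le Cb,\qquad \langle B_D,Z_D\rangle=\langle B_1,Z_1\rangle-2E+O(b^2). \tag{8}$$

Moreover, there are matrices $Y_l(t)$, $1\le l<D$, such that

$$\|Z_l-Y_l\|+\|H_l-Y_l\|+\|F_l-B_l+\lambda Y_l\|\le C\kappa b\sqrt E, \tag{9}$$

$$\dot M_l=2\lambda Y_lY_l^T+O\big(\kappa b^2\sqrt E+\|W\|\|\zeta\|\big). \tag{10}$$

**Proof.** Let $\phi=\sigma/\sigma'$. On bounded intervals, $z\phi(z)\ge cz^2$. By (3) and $\langle F_l,H_l\rangle=\langle B_{l+1},Z_{l+1}\rangle$,

$$\lambda\langle Z_l,\phi(Z_l)\rangle=\langle B_l,\phi(Z_l)\rangle-\langle B_{l+1},Z_{l+1}\rangle.$$

The hidden $Z_l$ are bounded. Since $L$ is bounded, (2) gives $L+|\langle B_D,Z_D\rangle|\le Cb$. Hence $\|Z_l\|^2\le Cb$ for all $l<D$, and $E\le Cb$.

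Drop the index $l$, and write $F=B-\lambda Z+e$ and $H=Z+f$. By (A2), $\|e\|\le C\kappa E(b+\sqrt E)$ and $\|f\|\le C\kappa E^{3/2}$. Since $E\le Cb$, both are at most $C\kappa b\sqrt E$. Thus

$$\langle F,H\rangle=\langle B,Z\rangle-\lambda\|Z\|^2+O(b^2).$$

Summing over $l$ and using $L=O(b^2)$ proves (8).

Set $Y=Z-(e-\lambda f)/(2\lambda)$. Then (9) holds. Write $\operatorname{sym}N=N+N^T$. Up to $O(\|W\|\|\zeta\|)$, the derivative $\dot M_l$ equals

$$\operatorname{sym}(BZ^T-FH^T)=2\lambda YY^T-\frac{(e-\lambda f)(e-\lambda f)^T}{2\lambda}-\operatorname{sym}\big((B+e)f^T\big).$$

This proves (10). ∎

Let $\iota_l=I_h$ for $l\le D-2$. Let the columns of $\iota_{D-1}\in\mathbb R^{h\times m}$ be orthonormal eigenvectors for the $m$ largest eigenvalues of $M_{D-1}(0)$. By (A3), there is $\gamma>\gamma_0/2$ with $\iota_l^TM_l(0)\iota_l\succeq2\gamma I$ for all $l$. Define

$$\bar W_{l+1}=W_{l+1}\iota_l,\qquad \bar B_l=\iota_l^TB_l,\qquad \bar Y_l=\iota_l^TY_l,$$

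$$S_l=\bar W_{l+1}^T\bar W_{l+1},\qquad P_l=\iota_l^TW_lW_l^T\iota_l,\qquad K_l=\gamma I+2\lambda\int_0^t\bar Y_l\bar Y_l^T.$$

Each $\bar W_{l+1}$ is square. Finally, let $\Delta_l=M_l-M_l(0)-2\lambda\int_0^tY_lY_l^T$.

**Lemma 4.** There is $\gamma_0$ as in Theorem 2 such that, for small $\delta$ and all $t$, we have $\|\Delta_l\|\le\gamma$ and

$$S_l\succeq K_l+P_l,\qquad \int_0^tb^2+\sum_l\log\det(K_l/\gamma)\le C\log(2+t),\qquad \int_0^\infty b^2\sqrt E\le C. \tag{11}$$

**Proof.** In this proof, constants depend on $W^0$ only through $E_0$ and $\min(\gamma,1)$. Consider the maximal initial interval on which $\|\Delta_l\|\le\gamma$ for all $l$. There $S_l=P_l+\iota_l^TM_l\iota_l\succeq P_l+K_l\succeq\gamma I$. By (9),

$$B_{l+1}=\bar W_{l+1}^{-T}\big(\bar B_l-\lambda\bar Y_l+O(\kappa b\sqrt E)\big). \tag{12}$$

Also

$$\|\bar W_{l+1}^{-T}\bar Y_l\|^2=\operatorname{tr}(\bar Y_l^TS_l^{-1}\bar Y_l)\le\operatorname{tr}(\bar Y_l^TK_l^{-1}\bar Y_l)=\frac1{2\lambda}\frac d{dt}\log\det K_l. \tag{13}$$

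Induction on $l$, starting from $\|B_1\|\le C\|\nabla E\|$, yields

$$b^2\le C\|\nabla E\|^2+C\sum_l\frac d{dt}\log\det K_l+C_1\kappa\gamma^{-1}b^2.$$

Suppose that $\gamma\ge2C_1\kappa$, so that the last term can be absorbed. Let $\mathcal I(t)=\int_0^tb^2$. Since $\|Y_l\|^2\le C(1+b^2)$, we have $\log\det(K_l/\gamma)\le C\log(2+t+\mathcal I)$. By (7), $\mathcal I\le C\log(2+t+\mathcal I)$, and the second bound in (11) follows.

Now average the first inequality of (7) over $\tau\in[t/2,t]$ and use $E\le Cb$. For $t\ge1$ this gives

$$E(t)\le C\sqrt{\mathcal I(t)/t}+Ct^{-3}\le Ct^{-2/5}.$$

Summing over dyadic intervals, we obtain $\int b^2\sqrt E\le C$. By (7) and (10),

$$\|\Delta_l\|\le C_2\kappa+C\delta(1+\|W^0\|).$$

If $\kappa=0$, take $\gamma_0=0$. Otherwise take $\gamma_0=\max(2,4C_1\kappa,8C_2\kappa)$, with $C_1,C_2$ the constants for $\min(\gamma,1)=1$. In both cases $\gamma\ge2C_1\kappa$, and $\|\Delta_l\|\le\gamma/2$ for small $\delta$. The maximal interval is therefore $[0,\infty)$. ∎

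Fix such $\gamma_0$ and $\delta$. From here on, constants may depend on the trajectory. By (11), the errors in (9) are square integrable.

The following estimate will make it possible to prove global optimality at every depth.

**Lemma 5.** As $T\to\infty$, $\int_0^T\|\bar W_l^{-1}B_l\|^2=o(\log T)$ for $2\le l\le D$.

**Proof.** By (12), $\bar W_{l+1}^{-1}B_{l+1}$ equals $S_l^{-1}\bar B_l-\lambda S_l^{-1}\bar Y_l$, up to a square integrable error. We estimate both terms, by induction on $l$.

For $l=1$, the first term is square integrable by (7). For $2\le l<D$, the matrix $W_l=\bar W_l$ is invertible, and $W_l^T\iota_lP_l^{-1}\iota_l^TW_l$ is an orthogonal projection. Hence

$$\gamma\|S_l^{-1}\bar B_l\|^2\le\operatorname{tr}(\bar B_l^TP_l^{-1}\bar B_l)\le\|W_l^{-1}B_l\|^2,$$

and the induction hypothesis applies.

For the second term, drop the index and put $Q=S-K$ and $V=K^{-1}\bar Y$. By Lemma 4, $0\preceq Q\preceq P+CI$ and $Q\preceq S$. The identity $S^{-1}\bar Y=V-S^{-1}QV$ gives

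$$\|S^{-1}\bar Y\|^2\le2\|V\|^2+2\gamma^{-1}\operatorname{tr}(V^TQV).$$

Since $\frac d{dt}\operatorname{tr}K^{-1}=-2\lambda\|V\|^2$, we have $\int_0^\infty\|V\|^2<\infty$.

By (7), (9) and (11), $\dot P=-\operatorname{sym}(\bar B\bar Y^T)$ up to an integrable error. So for every vector $x$ and every $t$,

$$x^TQ(t)x\le C\|x\|^2+2\|x\|\Big(\int_0^tb^2\Big)^{1/2}\Big(\int_0^t\|\bar Y^Tx\|^2\Big)^{1/2}\le C\sqrt{\log(2+t)}\,\|x\|\,\|K(t)^{1/2}x\|.$$

Apply this to the columns of $V(t)$. By (11) and (13), $\int_0^T\|K^{1/2}V\|^2\le C\log(2+T)$. The Cauchy–Schwarz inequality now gives

$$\int_{T_0}^T\operatorname{tr}(V^TQV)\le C\log(2+T)\Big(\int_{T_0}^\infty\|V\|^2\Big)^{1/2}.$$

The last factor tends to zero as $T_0\to\infty$, which proves the claim. ∎

For $t\ge1$, let $s=\log t$, and let a prime denote $d/ds$. Introduce the rescaled variables

$$u=t^{-1/4}W_D,\qquad v=t^{1/4}H_{D-1},\qquad \Gamma=t^{1/2}B_D,\qquad \Phi=\tfrac18\|u\|^2+\sqrt t\,E.$$

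Then $uv=Z_D$ and $\Gamma\in\mathcal R$. With $d=u/4+\Gamma v^T$, we have

$$u'=-d+t^{3/4}\zeta_D. \tag{14}$$

**Lemma 6.** The function $\Phi$ satisfies

$$\Phi'\le-\tfrac12\|d\|^2+C(\sqrt t\,b^2+t^{-1/2}) \tag{15}$$

and has a finite limit $\Phi_\infty$. Moreover, for $t\ge1$ and $1\le l<D$,

$$\int_0^t\|Z_l\|^2\le Ct^{2^{l-D}}. \tag{16}$$

**Proof.** We have $t^{3/4}\nabla_DE=\Gamma v^T$ and $t^{3/4}\dot W_D=u'+u/4$. Therefore

$$\Phi'=\langle d,u'\rangle+\tfrac14\sqrt t\,\big(\langle B_D,Z_D\rangle+2E\big)+t^{3/2}\sum_{l<D}\langle\nabla_lE,\dot W_l\rangle.$$

By (8), the middle term is at most $C\sqrt t(\|\nabla_1E\|+b^2)$. By (14), the other two terms add up to at most

$$-\tfrac12\|d\|^2-\tfrac12t^{3/2}\|\nabla_1E\|^2+\tfrac12t^{3/2}\|\zeta\|^2.$$

Maximizing over $\|\nabla_1E\|$ gives (15). By (11), $\int_0^\infty\sqrt t\,b^2\,ds=\int_1^\infty t^{-1/2}b^2\,dt<\infty$. Since $\Phi\ge0$, it converges. In particular $E=O(t^{-1/2})$, which gives (16) for $l=D-1$.

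For $l\le D-2$, the bounds $S_l\succeq K_l$ and (9) give

$$\|Z_{l+1}\|^2\ge\|K_l^{1/2}H_l\|^2\ge\frac1{8\lambda}\frac d{dt}\|K_l\|^2-C\|K_l\|b^2E.$$

Here $\|K_l\|$ is nondecreasing and $b^2E$ is integrable. Hence $\|K_l\|^2\le C(1+\int_0^t\|Z_{l+1}\|^2)$. Also $\int_0^t\|Z_l\|^2\le C\|K_l\|$ by (9). Downward induction proves (16). ∎

We use Łojasiewicz's inequality [20] in the following form, which follows from the local form by compactness. Given a polynomial $\Lambda$, a compact set and a number $a$, there are $\theta\in(1/2,1)$ and $\rho,C>0$ such that $|\Lambda-a|^\theta\le C\|\nabla\Lambda\|$ at all points of the set where $|\Lambda-a|\le\rho$.

**Lemma 7.** The pair $(u,v)$ converges to a limit $(u_*,v_*)$ with $u_*v_*\in\mathcal F$. There is $\Gamma_*\in\mathcal R$ such that

$$\Gamma_*v_*^T=-\tfrac14u_*,\qquad u_*^T\Gamma_*=-\lambda v_*,\qquad \Phi_\infty=\tfrac18\|u_*\|^2+\tfrac\lambda2\|v_*\|^2. \tag{17}$$

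If $u_*v_*$ is regular, then $\int_s^{s+1}\|\Gamma-\Gamma_*\|^2\to0$ as $s\to\infty$.

**Proof.** By Lemma 6, $u$ and $v$ are bounded. Define, for $\Gamma\in\mathcal R$,

$$\Lambda(u,v,\Gamma)=\tfrac18\|u\|^2+\tfrac\lambda2\|v\|^2+\langle\Gamma,uv-Z^\circ\rangle,$$

and put

$$\omega(s)=\sqrt t\Big(b^2+\sum_{l\le D-2}\|Z_l\|^2\Big)+t^{-1/4}.$$

By (11), (16) and dyadic summation, $\int_s^\infty\omega\le Ce^{-s/4}\le C\omega(s)$.

Along the trajectory, $\nabla_u\Lambda=d$ and $\nabla_v\Lambda=t^{1/4}(F_{D-1}+\lambda H_{D-1})=O(t^{1/4}b)$. By (2), $\|\nabla_\Gamma\Lambda\|=O(b)$ and $\langle\Gamma,uv-Z^\circ\rangle=2\sqrt t\,L$. Finally, $\|H_{D-1}\|^2-\|Z_{D-1}\|^2=O(E^2)=O(b^2)$. Thus

$$|\Lambda-\Phi|\le C\omega,\qquad \|\nabla\Lambda\|^2\le\|d\|^2+C\omega. \tag{18}$$

For large $C_3$, inequality (15) shows that $\psi=\Phi-\Phi_\infty+C_3\int_s^\infty\omega$ satisfies

$$\psi'\le-\tfrac12(\|d\|^2+\omega). \tag{19}$$

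So $\psi$ is positive and decreases to zero.

*Convergence of $u$.* We do not know that $\Gamma$ is bounded. However, $\int_0^S\|\Gamma\|^2ds\le C(1+S)$ by (11). For large $R$, the set $\mathcal G=\{s:\|\Gamma(s)\|\le R\}$ therefore fills at least half of $[0,S]$, for every $S\ge1$. Apply Łojasiewicz's inequality with $a=\Phi_\infty$ on a compact set containing $(u,v,\Gamma)(s)$ for all $s\in\mathcal G$. For large $s\in\mathcal G$ we obtain

$$\psi^{2\theta}\le C(\|d\|^2+\omega).$$

Indeed, if $\omega$ is below a small constant, this follows from (18) and $\psi\le|\Lambda-\Phi_\infty|+C\omega$. Otherwise it holds because $\psi$ is bounded.

By (19), the increasing function $\psi^{1-2\theta}$ has derivative at least $c$ at almost all large $s\in\mathcal G$. Hence $\psi(S)\le CS^{-1/(2\theta-1)}$, where $1/(2\theta-1)>1$. Again by (19), $\int_S^{2S}\|d\|\le\sqrt{2S\psi(S)}$, and this is summable over $S=2^k$. By (14), $u$ has finite length and converges.

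*Convergence of $v$.* The function $\|d\|^2+\omega$ is integrable, so it tends to zero along some sequence $s_k\to\infty$ in $\mathcal G$. Pass to a subsequence along which $(v,\Gamma)\to(v_*,\Gamma_*)$. By (18), $\nabla\Lambda=0$ and $\Lambda=\Phi_\infty$ at $(u_*,v_*,\Gamma_*)$. This gives (17) and $u_*v_*\in\mathcal F$.

Let $\tilde v$ be any accumulation point of $v$. Since $L\to0$, we have $u_*\tilde v\in\mathcal F$. Hence

$$\lambda\langle v_*,\tilde v-v_*\rangle=-\langle\Gamma_*,u_*\tilde v-u_*v_*\rangle=0.$$

On the other hand, $\Phi\ge\frac18\|u\|^2+\frac\lambda2\|v\|^2-C\sqrt t\,E^2$, so $\|\tilde v\|\le\|v_*\|$. Together these force $\tilde v=v_*$.

*The regular case.* The map $A\mapsto(Av_*^T,u_*^TA)$ is then injective on $\mathcal R$. For large $s$, (17) and (18) give

$$\|\Gamma-\Gamma_*\|\le C\big(\|(\Gamma-\Gamma_*)v^T\|+\|u^T(\Gamma-\Gamma_*)\|\big)\le C(\|d\|+\sqrt\omega)+o(1).$$

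The last claim follows from (19). ∎

It remains to exclude stationary points that are not optimal. At such a point, some direction of $W_D$ would have to grow faster than $t^{1/4}$.

**Lemma 8.** If $u_*v_*$ is regular, then $\|\Gamma_*\|_{op}\le\sqrt\lambda/2$.

**Proof.** Put $U=\bar W_D$, $G=\Gamma\Gamma^T/\lambda$ and $G_*=\Gamma_*\Gamma_*^T/\lambda$. Suppose that the largest eigenvalue $\alpha$ of $G_*$ exceeds $1/4$, and fix $\alpha_1\in(1/4,\alpha)$.

By (9), $\lambda H_{D-1}=-W_D^TB_D+O(b)$. Therefore

$$U'=GU+r,\qquad \|r\|\le C(\|\Gamma\|\sqrt t\,b+1).$$

Let $\chi(s)=\int_s^{s+1}\|r\|$. By Lemma 7, $\int_s^{s+1}\|\Gamma\|^2$ is bounded. The Cauchy–Schwarz inequality and (11) then give

$$\int_0^S\chi^2\le C(1+S). \tag{20}$$

Let $\Psi(s)$ be the solution operator of $x'=Gx$ from $s$ to $s+1$. Lemma 7 and Gronwall's inequality give

$$\Psi(s)\to e^{G_*},\qquad U(s+1)=\Psi(s)U(s)+O(\chi(s)). \tag{21}$$

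Let $\Pi$ be the orthogonal projection onto the $\alpha$-eigenspace of $G_*$, and let $\mathcal C=\{x:\|x-\Pi x\|\le\|\Pi x\|\}$. By (21), there is $s_0$ such that, for $s\ge s_0$, the matrix $\Psi(s)^T$ maps $\mathcal C$ into itself and $\|\Pi\Psi(s)^Tx\|\ge e^{\alpha_1}\|\Pi x\|$ on $\mathcal C$.

Fix $s\ge s_0$ and an integer $n$. Take a nonzero $x_n$ in the range of $\Pi$, and define $x_k=\Psi(s+k)^Tx_{k+1}$ for $k=n-1,\dots,0$. Scale these vectors so that $\|\Pi x_0\|=1$. Then $\|x_k\|\le\sqrt2e^{-\alpha_1k}$. Telescoping (21) and using $\|U(s)\|\le Ce^{s/4}$, we find

$$\|U(s)^Tx_0\|\le Ce^{(s+n)/4-\alpha_1n}+Cg(s),\qquad g(s)=\sum_{k\ge0}e^{-\alpha_1k}\chi(s+k).$$

On the other hand, at time $s$,

$$\sqrt{\lambda\alpha}\le\|\Gamma_*^Tx_0\|\le\sqrt2\,\|\Gamma-\Gamma_*\|+\|U^{-1}\Gamma\|\,\|U^Tx_0\|.$$

Letting $n\to\infty$ gives

$$\sqrt{\lambda\alpha}\le\sqrt2\,\|\Gamma-\Gamma_*\|+Cg\,\|U^{-1}\Gamma\|\qquad(s\ge s_0). \tag{22}$$

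By (20) and Minkowski's inequality, $\int_0^Sg^2=O(S)$. By Lemma 5,

$$\int_0^S\|U^{-1}\Gamma\|^2ds=\int_1^{e^S}\|\bar W_D^{-1}B_D\|^2dt=o(S).$$

By Lemma 7, $\int_0^S\|\Gamma-\Gamma_*\|=o(S)$. Integrating (22) over $[s_0,S]$ now gives $\sqrt{\lambda\alpha}\,(S-s_0)=o(S)$, a contradiction. ∎

We can now prove the results of Section III.

**Proof of Theorem 1.** A trajectory is a locally absolutely continuous solution of the back-propagation equations $\dot W_l=-B_lH_{l-1}^T$. At the kink of a ReLU, any subgradient may be used. An absolutely continuous function has zero derivative almost everywhere on its zero set, so the chain rule holds and $\dot E=-\|\dot W\|^2$ almost everywhere. Thus the hidden $Z_l$ are bounded. It follows that $W_1$ is bounded and $\|H_l\|\le C\|Z_l\|$.

Layer $l$ is positively homogeneous of some degree $N_l\ge1$. Euler's identity gives $\langle B_l,Z_l\rangle=N_l\langle B_{l+1},Z_{l+1}\rangle+\lambda\|Z_l\|^2$. Since $\frac d{dt}\|W_l\|^2=-2\langle B_l,Z_l\rangle$, we obtain

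$$\frac d{dt}\big(N_l\|W_{l+1}\|^2-\|W_l\|^2\big)=2\lambda\|Z_l\|^2.$$

This yields (6) by induction on $l$. If $E(t_0)<L(0)$, then $L(Z_D)\le E(t_0)$ for $t\ge t_0$, so $Z_D$ stays away from zero. Lemma 1 applies. ∎

**Proof of Theorem 2.** Choose $\gamma_0$ and $\delta$ by Lemma 4, and $\varepsilon$ by Lemma 2. Lemma 6 gives $E=O(t^{-1/2})$, and hence $\|W_1\|=O(t^{-1/4})$. By Lemma 4,

$$\|W_{l+1}\|^2=\|W_1\|^2+\sum_{i\le l}\operatorname{tr}M_i=2\lambda\sum_{i\le l}\int_0^t\|Y_i\|^2+O(1).$$

Since $Y_i-Z_i$ is square integrable and $\sigma$ is Lipschitz, (6) holds. The upper bounds follow from (6) and (16). Since $L(Z_D)\to0$ and $L(0)>0$, Lemma 1 gives the lower bounds. ∎

**Proof of Theorem 3.** (i) By Lemma 7, $Z_D=uv\to Z_*=u_*v_*\in\mathcal F$. For $x$ in a bounded set, let $z_l$ be the pre-activation of layer $l$ on input $x$, and let $\epsilon_l=z_l-Z_lX^{-1}x$. Then $\epsilon_1=0$. Since $|\sigma(z)-z|\le\kappa|z|^3$ and $\|Z_l\|=O(t^{-1/4})$ for $l<D$,

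$$\|\epsilon_{l+1}\|\le\|W_{l+1}\|\big(\|\epsilon_l\|+C\|z_l\|^3+Ct^{-3/4}\big).$$

The sum $a_2+\dots+a_l$ is less than $1/4$ for $l<D$, and less than $1/2$ for $l=D$. Induction therefore gives $\|\epsilon_l\|=O(t^{a_2+\dots+a_l-3/4})$, together with $\|z_l\|=O(t^{-1/4})$ for $l<D$. In particular, $f_W(x)-Z_DX^{-1}x=O(t^{-1/4})$.

(ii) By (17), $u_*^Tu_*=-4u_*^T\Gamma_*v_*^T=4\lambda v_*v_*^T$. Hence $Z_*Z_*^T=(u_*u_*^T)^2/(4\lambda)$, which is the first formula. Taking traces,

$$\|u_*\|^2=4\lambda\|v_*\|^2=2\sqrt\lambda\,\|Z_*\|_*.$$

Finally, $\sqrt t\,E=\Phi-\frac18\|u\|^2\to\frac\lambda2\|v_*\|^2=\frac14\sqrt\lambda\,\|Z_*\|_*$.

(iii) Let $Z\in\mathcal F$. Then $\Gamma_*$ is orthogonal to $Z-Z_*$. By (17) and Lemma 8,

$$\tfrac12\sqrt\lambda\,\|Z_*\|_*=\tfrac14\|u_*\|^2=-\langle\Gamma_*,Z_*\rangle=-\langle\Gamma_*,Z\rangle\le\tfrac12\sqrt\lambda\,\|Z\|_*.$$

This is (5).

Let $\mathcal AZ=(\langle A_j,Z\rangle)_j$, and let $\mathcal V_r$ be the manifold of matrices of rank $r$. Its normal space at $Z$ is $\{A:AZ^T=0,\ Z^TA=0\}$. So a point $Z$ of rank $r$ fails to be regular exactly when it is a critical point of $\mathcal A:\mathcal V_r\to\operatorname{range}\mathcal A$. By Sard's theorem [23], the critical values of these finitely many maps form a null set in $\operatorname{range}\mathcal A$. The set $\mathcal F$ is the fibre of $\mathcal A$ over the orthogonal projection of $y$ onto this range. For almost all $y$, it therefore contains no critical point. ∎

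**Proof of the Corollary.** (a) On $(\mathcal V_r\setminus\{Z^\natural\})\times(\mathbb R^{m\times p})^J$, the map $(Z,A_1,\dots,A_J)\mapsto\mathcal A(Z-Z^\natural)\in\mathbb R^J$ is a submersion. By the parametric transversality theorem [23], for almost all $(A_j)$, zero is a regular value of this map as a function of $Z$ alone, for every $r$. Then all points of $\mathcal F\setminus\{Z^\natural\}$ are regular. If $Z_*\ne Z^\natural$, Theorem 3 makes $Z_*$ a minimizer in (5), contrary to uniqueness.

(b) Here $\mathcal F$ consists of the label matrix alone, so $Z_*Z_*^T=kI$. Theorem 3(ii) gives $u_*u_*^T=2\sqrt{\lambda k}\,I$. By (17), the columns of $v_*$ lie in the range of $u_*^T$. Since $u_*v_*=Z_*$, we get $v_*=u_*^T(u_*u_*^T)^{-1}Z_*$. ∎

## V. CONCLUSION

In the networks studied here, the inner-penalty bounds the first layer only. It forces every other layer to diverge, with exponents that halve from the output downward. For deep linear and tanh networks, this divergence removes the bias of the penalty while preserving its power to select a solution. The network converges to an exact least squares fit, which has minimum nuclear norm for almost all labels.

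Some questions remain. For the exceptional null set of labels we prove convergence to a stationary point, but not (5) in general. We give no rate for $Z_D\to Z_*$. For nonlinear activations, the convergence proof needs linearly independent inputs, a large initial imbalance and $\sigma''(0)=0$. It does not describe the limit when no linear map can fit data that the nonlinear network can.
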